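# WHICH SOLUTIONS OF A CONSTRAINED EQUATION SURVIVE PERTURBATIONS: HÖLDER STABILITY AND GENERIC SELECTION ON SEMIALGEBRAIC SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study an equation on a closed semialgebraic set, allowing nonisolated solutions and imposing no regularity condition. We prove that a solution survives an open cone of right-hand side perturbations with Hölder exponent $1/k$ if and only if a certain semialgebraic cone, computed from the Taylor polynomial of degree $k$, has nonempty interior. For infinitely differentiable equations and almost every perturbation direction, the same cones identify all solutions that are approached by perturbed ones at a Hölder rate, and each of these is the endpoint of a smooth branch. If, in addition, the dimension of the constraint set equals the number of equations, there are at most countably many solutions of either kind. This follows from a higher-order form of the rank–nullity inequality. The Hölder rate is automatic for analytic equations and cannot be omitted for smooth ones. We give applications to complementarity problems, optimality systems and generalized Nash equilibria.

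**Key words:** constrained equation; nonisolated solution; covering; Hölder stability; 2-regularity; Sard theorem; semialgebraic set; complementarity problem.

**AMS subject classifications.** 47J05, 49J53, 14P10, 90C31, 90C33.

## 1 Introduction

Suppose that the constrained equation
$$\Phi(u)=0,\quad u\in P, \tag{1.1}$$
has singular, possibly nonisolated solutions. We ask which of them are approached by solutions of
$$\Phi(u)=w,\quad u\in P, \tag{1.2}$$
as $w\to0$. Here $\Phi:\mathbb R^p\to\mathbb R^q$ and, unless stated otherwise, $P\subset\mathbb R^p$ is a closed semialgebraic set of dimension $n$. This class includes polyhedra, second-order and semidefinite cones, and the associated complementarity sets. We denote the solution set of (1.1) by $\mathcal S$, and call the problem *square* if $n=q$.

The question has two forms. In the first, the solution is fixed. We call $\bar u\in\mathcal S$ *stable of order* $k\in\{1,2,\dots\}$ if there are a nonempty open cone $C\subset\mathbb R^q$ and $\theta>0$ such that, for all sufficiently small $w\in C$, problem (1.2) has a solution $u(w)$ with
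$$\|u(w)-\bar u\|\le\|w\|^{1/k}/\theta. \tag{1.3}$$
A solution is *Hölder stable* if it is stable of some order.

In the second form, the perturbation direction $d\in\mathbb R^q$ is fixed. We say that $\bar u$ *survives the direction* $d$ if, for some $\alpha>0$ and some sequence $\tau_i\to0+$, problem (1.2) with $w=\tau_id$ has solutions $u^i$ with $\|u^i-\bar u\|=O(\tau_i^\alpha)$.

Stability of orders 1 and 2 is the subject of the paper by Arutyunov and Izmailov [1], which builds on the unconstrained theory of Izmailov, Kurennoy and Solodov [16]. Let $P=\bar u+K$ with a closed convex cone $K$. According to [1, Corollaries 2.1, 2.2], $\bar u$ is stable of order 1 if
$$\operatorname{int}\Phi'(\bar u)K\ne\emptyset, \tag{1.4}$$
and of order 2 if some $\bar v\in\ker\Phi'(\bar u)\cap K$ satisfies the 2-regularity condition
$$\operatorname{span}\Phi'(\bar u)K+\Phi''(\bar u)[\bar v,\ \ker\Phi'(\bar u)\cap\operatorname{cone}(K-\bar v)]=\mathbb R^q. \tag{1.5}$$
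On the other hand, a solution satisfying a local Lipschitzian error bound can survive only directions in $\operatorname{im}\Phi'(\bar u)$.

The picture put forward in [1] is that a degenerate square problem has a few special solutions, while generic perturbations destroy the rest. The results just quoted do not establish this picture. They leave open what happens when both the error bound and 2-regularity fail, and they do not limit the number of special solutions.

**Example 1.1** Let $P=\mathbb R^2_+$, $g(u)=u_2^2-u_1^3$ and $\Phi(u)=(g(u)^2,\ u_1^4g(u))$. The solution set is the curve $u_2=u_1^{3/2}$. Near a nonzero solution $\Phi_1=O(\Phi_2^2)$, so only directions with $d_1=0$ can be survived there. At the origin $\Phi'$ and $\Phi''$ vanish. Nevertheless, for $w_1<w_2<2w_1$ problem (1.2) has the solution
$$u_1=(w_2/\sqrt{w_1})^{1/4},\qquad u_2=(u_1^3+\sqrt{w_1})^{1/2},$$
so the origin is stable of order 8. The perturbed solutions approach it tangentially to $\mathcal S$, along which $\Phi'$ is singular.

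Many other sufficient conditions for covering are available. They deal with nonconical convex sets [2], reduced smoothness [11], and multifunctions regular in the sense of Gfrerer [14, 15]. Higher-order conditions use variations [12], homogeneous approximations [23], $\lambda$-truncations [3], intrinsic differentials [7] or $p$-regularity [21]. Each of these results assumes some form of regularity. Our aim is to answer both forms of the question without such an assumption.

For $\bar u\in\mathcal S$, let $D_k(\bar u)=D_k(\Phi,\bar u)$ consist of all $d\in\mathbb R^q$ for which there are $t_i\to0+$ and $u^i\in P$ with
$$\|u^i-\bar u\|=O(t_i),\qquad \Phi(u^i)=t_i^kd+o(t_i^k). \tag{1.6}$$
This is a pointwise version of the high-order variations of Frankowska [12]. The sets $D_k(\bar u)$ form an increasing sequence of cones, whose union we denote by $D(\bar u)$. Condition (1.6) asks only for approximate solutions along one sequence, and it involves only the Taylor polynomial of degree $k$ at $\bar u$. For closed semialgebraic $P$ we prove three results.

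1. If $\Phi$ is of class $C^k$, then $\bar u$ is stable of order $k$ if and only if $\operatorname{int}D_k(\bar u)\ne\emptyset$ (Theorem 2.1).
2. If $\Phi$ is of class $C^{k+1}$, then the solutions with $\dim D_k(\bar u)\ge j$ lie on countably many manifolds of dimension at most $n-j$ (Theorem 3.1).
3. If $\Phi$ is of class $C^\infty$, then for almost every $d$ the solutions surviving $d$ are exactly those with $d\in D(\bar u)$. Each is the endpoint of a smooth branch of perturbed solutions, and they lie on countably many manifolds of dimension at most $n-q$ (Theorem 3.2).

In particular, *a square $C^\infty$ problem has at most countably many Hölder stable solutions, and almost every direction is survived by at most countably many solutions*. This holds although $\mathcal S$ can be any closed subset of $P$. We also show that (1.4) and (1.5) are necessary for stability of orders 1 and 2 on convex cones.

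Sard-type theorems in variational analysis, such as those in [10], describe (1.2) for a generic $w$. Here the value $w=0$ is fixed and arbitrarily degenerate, and only the direction of approach is generic. The closest earlier results known to us concern complex polynomial systems. There, limits of generically perturbed solutions are governed by the normal cone to the solution scheme and by its distinguished varieties; see [18], [13, Chapter 11], and [4] for numerical applications. For real analytic data, the dimension bounds above also follow from the frontier inequality for subanalytic sets.

These arguments are not available for smooth data, where countability is false without a rate (Example 3.1). Instead, in the spirit of the Thom–Boardman theory [6], we decompose the space of all Taylor polynomials. We construct approximate solutions depending analytically on the polynomial, and then differentiate them with respect to the polynomial.

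Section 2 contains this construction and the stability criterion. Section 3 proves the dimension and selection theorems. Sections 4 and 5 treat complementarity problems and generalized Nash equilibria.

Throughout, a cone is a set invariant under multiplication by positive numbers, and $B(u,t)$ is a closed ball. Manifolds are embedded, $T_M(u)$ is the tangent space to $M$ at $u$, and a manifold of negative dimension is empty. Countable sets may be finite or empty. Null sets refer to Lebesgue measure. A smooth mapping is *flat* at a point if it vanishes there with all its derivatives.

## 2 Covering results

We use the following standard facts [8, 9].

- First-order formulas built from semialgebraic sets define semialgebraic sets. A semialgebraic multifunction with nonempty values has a semialgebraic selection.
- A semialgebraic function of $t>0$ is monotone near 0. The discontinuities of a semialgebraic function on an open set form a set with empty interior.
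- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- Every semialgebraic set has an analytic cylindrical decomposition, briefly a *decomposition*, compatible with any finite family of semialgebraic subsets. This is a finite partition into *cells*, which are analytic manifolds, semialgebraically and analytically diffeomorphic to open cubes. Forgetting several last coordinates maps a cell $W$ submersively onto a cell $W'$, with fibers of dimension $\dim W-\dim W'$. The images of two cells are equal or disjoint.

The first lemma is the known Puiseux theorem with parameters (cf. Pawłucki [20]). We include a proof of the version we need.

**Lemma 2.1** *Let $X$ be a semialgebraic set, and let $h:(0,1)\times X\to\mathbb R^l$ be a semialgebraic mapping such that $h(t,\xi)$ is bounded as $t\to0+$ for each $\xi$.*

*Then there are an integer $m\ge1$ and a decomposition of $X$ with the following property. For every cell $W$ and every $\xi^0\in W$, the mapping $h(s^m,\xi)$ agrees for $s>0$ with an analytic mapping defined near $(0,\xi^0)$ in $\mathbb R\times W$.*

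**Proof.** The property passes to refinements of the decomposition and to multiples of $m$. By induction on $\dim X$, it therefore suffices to consider $l=1$ and an open cube $X$, and to prove the property outside a semialgebraic subset of smaller dimension.

Let $G(t,\xi,y)$ be a nonzero polynomial without multiple factors that vanishes on the graph of $h$. Its degree $\delta$ in $y$ is positive. Multiply together its leading coefficient in $y$, its discriminant in $y$, and a nonzero polynomial vanishing at the discontinuities of $h$. Write the product as $t^a\Delta(t,\xi)$ with $\Delta(0,\cdot)\not\equiv0$, and take $\xi^0$ with $\Delta(0,\xi^0)\ne0$.

On a small complex polydisc about $(0,\xi^0)$, with the hyperplane $t=0$ removed, $G$ has $\delta$ simple roots, bounded by a negative power of $|t|$. This domain has cyclic fundamental group. Hence the substitution $t=s^m$, $m=\delta!$, makes the roots single-valued and holomorphic, with at most poles along $s=0$. By continuity, $h(s^m,\xi)$ coincides with one of them for real $\xi$ and $s>0$. Boundedness forces the coefficients of the negative powers of $s$ to vanish for real $\xi$, and hence identically. ■

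Let $\mathcal F_k$ be the space of polynomial mappings $\mathbb R^p\to\mathbb R^q$ of degree at most $k$, and set
$$X_k=\{\xi=(u,f,d)\in P\times\mathcal F_k\times\mathbb R^q\mid f(u)=0,\ d\in D_k(f,u)\}.$$
This set does not depend on $\Phi$. The next statement replaces the sequences in (1.6) by arcs depending analytically on all of $u$, $f$ and $d$.

**Proposition 2.1** *Let $P$ be closed and semialgebraic. Then $X_k$ is semialgebraic, and there are an integer $m\ge1$ and a decomposition of $X_k$ with the following property. For every cell $W$ and every $\xi^0\in W$, there are analytic mappings $v$ and $e$, defined near $(0,\xi^0)$ in $\mathbb R\times W$, such that for $\xi=(u,f,d)$ and $s\ge0$*
$$\gamma(s,\xi):=u+s^mv(s,\xi)\in P,\qquad f(\gamma(s,\xi))=s^{mk}\big(d+s\,e(s,\xi)\big). \tag{2.1}$$
*The same holds for every refinement of the decomposition.*

**Proof.** The inclusion $d\in D_k(f,u)$ means that, for some $R>0$,
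$$\forall\varepsilon>0\ \ \exists t\in(0,\varepsilon)\ \ \exists x\in P\cap B(u,Rt):\quad\|t^{-k}f(x)-d\|\le\varepsilon .$$
Thus $X_k$ is semialgebraic, and we can choose $R=R(\xi)$ semialgebraically. Next choose, semialgebraically in $(t,\xi)$, a minimizer $x(t,\xi)$ of $\|t^{-k}f(x)-d\|$ over the nonempty compact set $P\cap B(u,R(\xi)t)$.

For fixed $\xi$, the minimal value has lower limit 0 as $t\to0+$. Being semialgebraic in $t$, it tends to 0. Apply Lemma 2.1 to
$$h(t,\xi)=\big((x(t,\xi)-u)/t,\ \ t^{-k}f(x(t,\xi))-d\big).$$
The first component of the analytic extension is $v$. The second vanishes at $s=0$, so it has the form $s\,e(s,\xi)$. ■

**Theorem 2.1** *Let $P$ be closed and semialgebraic, let $\Phi$ be continuous near $\bar u\in\mathcal S$, and let $\Phi(u)=f(u)+o(\|u-\bar u\|^k)$ with $f\in\mathcal F_k$.*

*Then $D_k(\bar u)=D_k(f,\bar u)$, this cone is semialgebraic, and the following are equivalent:*

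*(a) $\bar u$ is stable of order $k$;*

*(b) $\operatorname{int}D_k(\bar u)\ne\emptyset$;*

*(c) no nonzero homogeneous polynomial vanishes on $D_k(\bar u)$.*

*Moreover, there is an open semialgebraic cone $\Gamma\subset D_k(\bar u)$, depending only on $P$, $k$, $\bar u$ and $f$, such that $\dim(D_k(\bar u)\setminus\Gamma)<q$ and the following holds. For every closed cone $C$ with $C\setminus\{0\}\subset\Gamma$, there is $\theta>0$ such that (1.2) has a solution satisfying (1.3) for all sufficiently small $w\in C$.*

**Proof.** The equality of the cones follows from (1.6), and semialgebraicity from Proposition 2.1. The fibers of the cells over $(\bar u,f)$ partition $D_k(\bar u)$. Let $\Gamma_0$ be the union of the $q$-dimensional fibers, with the origin removed, and let $\Gamma=\bigcup_{\lambda>0}\lambda\Gamma_0$. Then $\Gamma$ is open and $\dim(D_k(\bar u)\setminus\Gamma)<q$.

Fix $d^0\in\Gamma_0$. For small $\delta\in(0,\|d^0\|)$ and small $s>0$, define the continuous mapping
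$$G_s(a)=s^{-mk}\Phi\big(\gamma(s,(\bar u,f,a))\big),\qquad a\in B(d^0,2\delta).$$
Since $\gamma-\bar u=O(s^m)$ uniformly in $a$, (2.1) shows that $G_s(a)\to a$ uniformly as $s\to0+$. Thus, for all small $s$ and all $d\in B(d^0,\delta)$, the mapping
$$a\mapsto d+a-G_s(a) \tag{2.2}$$
sends $B(d^0,2\delta)$ into itself. By Brouwer's theorem it has a fixed point, which gives a solution of (1.2) with $w=s^{mk}d$ at distance $O(s^m)$ from $\bar u$.

Since $\|d\|$ is bounded away from zero, this proves (1.3) for small $w\in\operatorname{cone}B(d^0,\delta)$. By compactness of its intersection with the unit sphere, $C$ is covered by finitely many such cones. The last assertion follows, and so does (b)⇒(a).

Conversely, the open cone in the definition of stability lies in $D_k(\bar u)$, so (a)⇒(b). Finally, if a polynomial vanishes on a cone, so do its homogeneous components. Together with semialgebraicity, this gives (b)⇔(c). ■

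Thus stability of order $k$ is a property of the Taylor polynomial of degree $k$. For instance, the origin in Example 1.1 remains stable of order 8 after any continuous term $o(\|u\|^8)$ is added to $\Phi$. By quantifier elimination, (b) is a finite Boolean combination of polynomial inequalities in $\bar u$ and the Taylor coefficients. Finding these inequalities may be expensive in general. For $k\le2$ and convex cones, they reduce to the conditions of [1], even without semialgebraicity.

**Proposition 2.2** *Let $P=\bar u+K$ near $\bar u\in\mathcal S$, where $K$ is any closed convex cone, and let $\Phi$ be of class $C^2$. Then $\bar u$ is stable of order 1 if and only if (1.4) holds. It is stable of order 2 if and only if (1.5) holds for some $\bar v\in\ker\Phi'(\bar u)\cap K$.*

**Proof.** Sufficiency is the result of [1] quoted in Section 1. For necessity, recall that stability of order $k$ implies $\operatorname{int}D_k(\bar u)\ne\emptyset$ for any $P$. The cone $D_1(\bar u)$ lies in the closure of the convex set $\Phi'(\bar u)K$, which gives (1.4).

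Let $K_0=\ker\Phi'(\bar u)\cap K$ and $L=\operatorname{span}K_0$, and let $\Pi$ be the orthogonal projector onto $(\operatorname{span}\Phi'(\bar u)K)^\perp$. If (1.6) holds with $k=2$, any accumulation point $v$ of $(u^i-\bar u)/t_i$ belongs to $K_0$ and satisfies $\Pi d=\frac12\Pi\Phi''(\bar u)[v,v]$. So if $\operatorname{int}D_2(\bar u)\ne\emptyset$, the image of this quadratic mapping from $L$ to $\operatorname{im}\Pi$ has nonempty interior.

By Sard's theorem its derivative is onto at some point of $L$. Since the minors are polynomials, it is onto on a dense subset of $L$, and hence at some $\bar v$ in the relative interior of $K_0$. For this $\bar v$ we have $L\subset\ker\Phi'(\bar u)\cap\operatorname{cone}(K-\bar v)$, and (1.5) follows. ■

Solutions that are 2-regular in a null direction of the derivative are known to attract Newton iterates [17]. For the continuous Newton method, stability and attraction turn out to be equivalent at every order.

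**Corollary 2.1** *Let $P=\mathbb R^p$, $p=q$, let $\Phi$ be of class $C^k$, and let $\bar u\in\mathcal S$. Let $U$ be the set of initial points of those trajectories of $u'(t)=-\Phi'(u(t))^{-1}\Phi(u(t))$ that exist for all $t\ge0$ and satisfy $\|u(t)-\bar u\|=O(e^{-t/k})$. If $\bar u$ is stable of order $k$, then $\operatorname{int}U\ne\emptyset$. Otherwise $U$ is a null set.*

**Proof.** Along a trajectory $\Phi(u(t))=e^{-t}\Phi(u(0))$, so $\Phi(U)\subset D_k(\bar u)$. If $\bar u$ is not stable of order $k$, this cone is null. Since $\Phi$ is a local diffeomorphism at each point of $U$, the set $U$ is null too.

If $\bar u$ is stable of order $k$, return to the proof of Theorem 2.1. The estimate $\Phi'(u)-f'(u)=o(\|u-\bar u\|^{k-1})$ gives $G_s'\to I$ uniformly. Hence the fixed point of (2.2) is unique, and is of class $C^1$ in $(s,d)$ for small $s>0$ and $d\in\operatorname{int}B(d^0,\delta)$. We obtain a $C^1$ mapping $u(s,d)=\bar u+O(s^m)$ with $\Phi(u(s,d))=s^{mk}d$. Differentiation in $d$ shows that both $\Phi'(u(s,d))$ and $\partial u/\partial d$ are nonsingular. Therefore $t\mapsto u(se^{-t/(mk)},d)$ is a trajectory with the required rate, and the points $u(s,d)$ fill an open set. ■

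The next two examples show the limits of Theorem 2.1.

**Example 2.1** One cannot always take $\Gamma=\operatorname{int}D_k(\bar u)$. Let $P=\mathbb R\times\mathbb R_+$ and $\Phi(u)=(u_1^2-u_2^2,\ 2u_1u_2+u_1^3)$. Then $D_2(0)=\mathbb R^2$, but (1.2) has no solution for $w=(\tau,0)$, $\tau>0$.

**Example 2.2** Semialgebraicity cannot be replaced by convexity. Let $P$ be the closed convex cone generated by $(0,0,1)$ and the vectors $(1,2^{-j},4^{-j})$, $j\ge0$. Let $\Phi(u)=(u_1u_3-u_2^2,\ u_1^6,\ u_2^3)$, so that $\Phi(P)\subset\mathbb R^3_+$. For $d>0$ and $w=t^6d$, the only candidate solution is
$$u_1=td_2^{1/6},\qquad u_2=t^2d_3^{1/3},\qquad u_3=(u_2^2+t^6d_1)/u_1.$$
It belongs to $P$ when $u_2/u_1=2^{-j}$, and so $d\in D_6(0)$. When $u_2/u_1=3\cdot2^{-j-1}$, membership in $P$ requires $u_1u_3-u_2^2\ge u_2^2/9$, which fails for small $t$. Thus $\operatorname{int}D_6(0)\ne\emptyset$, but the origin is not stable of any order.

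## 3 Selection of solutions by generic perturbations

We now let the solution vary. Let $\Phi$ be of class $C^{k+r}$, $1\le r\le\infty$, and let $f_u\in\mathcal F_k$ be its Taylor polynomial at $u$:
$$f_u(x)=\sum_{j=0}^k\frac1{j!}\Phi^{(j)}(u)[x-u,\dots,x-u].$$
The mapping $u\mapsto f_u$ is of class $C^r$. When it is differentiated in a direction $\dot u$, the sum telescopes, and the derivative is the polynomial
$$\dot f(x)=\frac1{k!}\Phi^{(k+1)}(u)[\dot u,\,x-u,\dots,x-u]. \tag{3.1}$$
What matters below is that $\dot f$ vanishes to order $k$ at $u$.

Set $J_0(u)=(u,f_u)$ and $J(u,d)=(u,f_u,d)$. Then
$$E_k:=\{(u,d)\mid u\in\mathcal S,\ d\in D_k(u)\}=J^{-1}(X_k).$$
Suppose that $J(u,d)$ lies in a cell $W$ from Proposition 2.1, and let $W'$ be the cell obtained from $W$ by forgetting $d$. Define the linear subspaces
$$V(u,d)=J'(u,d)^{-1}\big(T_W(J(u,d))\big),\qquad V_0(u)=J_0'(u)^{-1}\big(T_{W'}(J_0(u))\big).$$

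**Lemma 3.1** *In this setting, $\dim V(u,d)\le n$. Moreover, $(\dot u,\dot d)\mapsto\dot u$ maps $V(u,d)$ onto $V_0(u)$, with kernel of dimension $\dim W-\dim W'$.*

**Proof.** The second assertion holds because $W\to W'$ is a submersion.

To prove the first, put $\xi=J(u,d)$. For $(\dot u,\dot d)\in V(u,d)$, the vector $\dot\xi=(\dot u,\dot f,\dot d)$, with $\dot f$ given by (3.1), is tangent to $W$ at $\xi$. For small $s>0$, define a linear operator on $V(u,d)$ by
$$A_s(\dot u,\dot d)=\frac{\partial\gamma}{\partial\xi}(s,\xi)\,\dot\xi=\dot u+O(s^m).$$
The mapping $\gamma(s,\cdot)$ takes its values in $P$, which contains no manifold of dimension greater than $n$. Hence $\operatorname{rank}A_s\le n$.

Differentiating the second relation in (2.1) in the direction $\dot\xi$ gives
$$\dot f(\gamma(s,\xi))+f_u'(\gamma(s,\xi))A_s(\dot u,\dot d)=s^{mk}\big(\dot d+O(s)\big).$$
By (3.1), the first term equals $s^{mk}(H\dot u+O(s))$, where $H$ is the linear operator
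$$H\dot u=\frac1{k!}\Phi^{(k+1)}(u)[\dot u,\,v(0,\xi),\dots,v(0,\xi)].$$
Consequently, as $s\to0+$, the operators
$$\big(A_s,\ s^{-mk}f_u'(\gamma(s,\xi))A_s\big):V(u,d)\to\mathbb R^p\times\mathbb R^q$$
converge to $(\dot u,\dot d)\mapsto(\dot u,\ \dot d-H\dot u)$. Each of them factors through $A_s$, so the limit has rank at most $n$. But the limit is injective. ■

**Theorem 3.1** *Let $P$ be a closed semialgebraic set of dimension $n$, and let $\Phi$ be of class $C^{k+r}$, $1\le r\le\infty$. Then:*

*(a) $E_k$ is covered by countably many $C^r$ manifolds of dimension at most $n$;*

*(b) for every $j\ge0$, the set $\{u\in\mathcal S\mid\dim D_k(u)\ge j\}$ is covered by countably many $C^r$ manifolds of dimension at most $n-j$;*

*(c) if $n=q$, the set of solutions stable of order $k$ is countable, and so is the set $\{u\in\mathcal S\mid d\in D_k(u)\}$ for almost every $d$.*

**Proof.** (a) Let $J(u,d)\in W$. Near this point, write $W$ as the zero set of an analytic submersion $g$. Then $V(u,d)=\ker(g\circ J)'(u,d)$. Choose a maximal family of components of $g\circ J$ whose gradients at $(u,d)$ are linearly independent. Near $(u,d)$, their common zero set is a $C^r$ manifold containing $J^{-1}(W)$, of dimension $\dim V(u,d)\le n$. Countably many such neighborhoods cover $J^{-1}(W)$, and there are finitely many cells.

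(b) The set in question is the union of the sets $J_0^{-1}(W')$ over the cells $W$ with $\dim W-\dim W'\ge j$. At each point of such a set, Lemma 3.1 gives $\dim V_0(u)\le n-j$. Repeat the preceding argument with $J_0$ and $W'$.

(c) The first assertion follows from (b) with $j=q$ and Theorem 2.1. For the second, project the manifolds from (a) to $\mathbb R^q$. They have dimension at most $q$, so Sard's theorem applies to these $C^1$ mappings. Almost every $d$ is a regular value of all of them, and then each fiber is discrete. ■

For $k=1$ and $P=\mathbb R^p$ we have $D_1(u)=\operatorname{im}\Phi'(u)$. In that case (b) is the elementary fact that the solutions with $\operatorname{rank}\Phi'(u)\ge j$ lie on manifolds of codimension $j$.

It remains to pass from approximate solutions to exact ones. Theorem 2.1 is not enough for this, because a generic direction may select a solution whose cone $D(\bar u)$ is thin. For example, let $\Phi(u)=(u_1,u_1u_2)$ and $P=\mathbb R^2$. No solution is Hölder stable, but every direction with $d_1\ne0$ is survived by $(0,d_2/d_1)$.

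We will therefore move the base point of the arcs, and possibly move it off $\mathcal S$. The following form of Morse's decomposition lemma [19] controls the resulting error.

**Lemma 3.2** *Let $g$ be a $C^\infty$ mapping from a $C^\infty$ manifold to $\mathbb R^l$. There is a countable family of $C^\infty$ submanifolds such that every zero $z$ of $g$ lies on a member $M$ for which $g|_M$ is flat at $z$.*

**Proof.** We use induction on the dimension, the case of dimension 0 being trivial. Passing to countably many charts, assume that the manifold is an open subset of a Euclidean space. This set itself serves for the zeros at which $g$ is flat. At any other zero, some partial derivative $\partial^\beta g_i$, possibly of order 0, vanishes and has nonzero gradient. Such a zero lies on one of the countably many hypersurfaces $\{\partial^\beta g_i=0,\ \nabla\partial^\beta g_i\ne0\}$. Apply the induction hypothesis to the restrictions of $g$ to these hypersurfaces. ■

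**Theorem 3.2** *Let $P$ be a closed semialgebraic set of dimension $n$, and let $\Phi$ be of class $C^\infty$.*

*Then there is a null set $Z\subset\mathbb R^q$ such that, for every $d\notin Z$ and every $\bar u\in\mathcal S$, the following are equivalent:*

*(a) $d\in D(\bar u)$;*

*(b) $\bar u$ survives the direction $d$;*

*(c) there are an integer $\ell\ge1$ and a $C^\infty$ arc $u:[0,\varepsilon)\to P$ with $u(0)=\bar u$ and $\Phi(u(s))=s^\ell d$.*

*For $d\notin Z$, the solutions with these properties lie on countably many $C^\infty$ manifolds of dimension at most $n-q$. In particular, they form a countable set if $n=q$.*

**Proof.** The implications (c)⇒(b)⇒(a) hold for every $d$.

We first construct $Z$. For every $k$ and every cell $W$ of $X_k$, take a tubular neighborhood $\Omega$ of $W$ and a $C^\infty$ retraction $\rho:\Omega\to W$. The mapping $g=\rho\circ J-J$ is defined on the open set $J^{-1}(\Omega)$, and its zero set is $J^{-1}(W)$. Apply Lemma 3.2 to $g$. Collect the resulting manifolds for all $k$ and $W$, together with the manifolds from Theorem 3.1(a) for all $k$ and $r=\infty$.

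Let $Z$ consist of the critical values of the projections $(u,d)\mapsto d$ restricted to these countably many manifolds. By Sard's theorem $Z$ is null. For $d\notin Z$, the set $\{u\in\mathcal S\mid d\in D(u)\}$ lies on regular fibers of the manifolds from Theorem 3.1(a). These fibers have dimension at most $n-q$.

It remains to prove (a)⇒(c). Let $d\notin Z$ and $J(\bar u,d)\in W\subset X_k$. Choose a manifold $M$ from our collection such that $g|_M$ is flat at $(\bar u,d)$. Since $d$ is a regular value, the projection of $M$ has a smooth local section
$$a\mapsto(\psi(a),\,d+a)\in M,\qquad\psi(0)=\bar u.$$
Put
$$\xi(a)=(u_a,f^a,d_a)=\rho\big(J(\psi(a),d+a)\big)\in W.$$
The differences $u_a-\psi(a)$, $f^a-f_{\psi(a)}$ and $d_a-d-a$ are flat at $a=0$. Hence so is $f^a-f_{u_a}$.

Let $y(s,a)=\gamma(s,\xi(a))$, a $C^\infty$ mapping near $(0,0)$, and write
$$\Phi(y)=f^a(y)+(\Phi-f_{u_a})(y)+(f_{u_a}-f^a)(y).$$
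The first term is given by (2.1). By Taylor's formula with integral remainder, the second is $s^{m(k+1)}$ times a $C^\infty$ mapping of $(s,a)$. The third is $O(\|a\|^N)$ for every $N$, uniformly in $s$. Thus, for $s\ge0$,
$$\Phi(y(s,a))=s^{mk}\big(d+a+s\,c(s,a)\big)+O(\|a\|^{mk+2}),$$
where $c$ is of class $C^\infty$. Substituting $a=sb$, with $b$ near $-c(0,0)$, gives
$$\Phi(y(s,sb))-s^{mk}d=s^{mk+1}\big(b+c(0,0)\big)+O(s^{mk+2}).$$

The left-hand side is of class $C^\infty$ in $(s,b)$. By Taylor's formula in $s$, it equals $s^{mk+1}\Psi(s,b)$, where $\Psi$ is of class $C^\infty$ and $\Psi(0,b)=b+c(0,0)$. The implicit function theorem provides a $C^\infty$ solution $b(s)$ of $\Psi(s,b)=0$. The arc $u(s)=y(s,sb(s))$ starts at $\bar u$, lies in $P$ for $s\ge0$, and satisfies (c) with $\ell=mk$. ■

**Remark 3.1** Stability and survival are preserved when $P$ is enlarged. Hence, for $\Phi$ of class $C^\infty$, the countability of the Hölder stable solutions, and of the solutions surviving almost any given direction, holds for an arbitrary set $P$ whose affine hull has dimension $q$.

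The next examples show that neither the Hölder rate nor the extra derivative in Theorem 3.1 can be omitted.

**Example 3.1** Let $\chi\ge0$ be a $C^\infty$ function on $\mathbb R$ whose zero set is the Cantor set. Let $P=\mathbb R^2$ and $\Phi(u)=(u_1^2,\ u_1\chi(u_2))$. For $|w_2|<w_1$, problem (1.2) is solved by taking $u_1=\pm\sqrt{w_1}$ with $u_1w_2\ge0$, and $\chi(u_2)=|w_2|/\sqrt{w_1}$. The last quantity tends to 0 with $w$, and $\chi$ takes all small nonnegative values in every neighborhood of each of its zeros. So uncountably many solutions are limits of perturbed solutions throughout the same open cone.

**Example 3.2** Given $\alpha\in(0,1)$, choose an integer $N$ with $\log N/\log(4N)\ge\alpha$. On the compact set of numbers
$$y=\sum_{j\ge1}2c_j(4N)^{-j},\qquad c_j\in\{0,\dots,2N-1\},$$
define $\beta(y)=\sum_{j\ge1}\lfloor c_j/2\rfloor N^{-j}$. If the digits of $y$ and $y'$ first differ in place $j$, then $|y-y'|\ge(4N)^{-j}$ and $|\beta(y)-\beta(y')|\le N^{1-j}$. Thus $\beta$ is $\alpha$-Hölder. It takes each value in $[0,1]$ uncountably often.

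Whitney's extension theorem [22, Chapter VI] gives a function $\Phi_2$ of class $C^{k,\alpha}$ on $\mathbb R^2$ whose Taylor polynomial at each $(0,y)$ is $\beta(y)u_1^k$. Put $\Phi_1(u)=u_1^k$ and $P=\mathbb R^2$. Every $d$ with $0<d_2<d_1$ then belongs to $D_k(u)$ for uncountably many solutions $u$. Hence Theorem 3.1(a) and the second assertion of Theorem 3.1(c) fail in the class $C^{k,\alpha}$.

For analytic data, no rate needs to be assumed.

**Corollary 3.1** *Let $P$ be closed and semialgebraic, and let $\Phi$ be real analytic. If solutions of (1.2) with $w=\tau_id$, $\tau_i\to0+$, converge to $\bar u$, then $d\in D(\bar u)$. If this happens for a non-null set of directions $d$, then $\bar u$ is Hölder stable.*

*If $n=q$, every bounded set contains only finitely many Hölder stable solutions and, for $d\notin Z$, only finitely many solutions surviving $d$.*

**Proof.** The point $(\bar u,d,0)$ lies in the closure of the semianalytic set
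$$\Sigma=\{(u,a,\tau)\mid u\in P,\ \tau>0,\ \Phi(u)=\tau a\}.$$
By the curve selection lemma [9], there is an analytic arc $(u(s),a(s),\tau(s))$ starting at this point and lying in $\Sigma$ for $s>0$. If $\tau(s)$ vanishes to order $k$ at 0, then $d\in D_k(\bar u)$. If $D(\bar u)$ is not null, neither is some $D_k(\bar u)$, and Theorem 2.1 applies.

The same argument shows that $\bigcup_kE_k$ is the section $\tau=0$ of the closure of $\Sigma$. Moreover, $u$ is Hölder stable exactly when $D(u)\cap B(0,1)$ has nonempty interior. Hence the intersections of a ball with both sets in the last assertion are globally subanalytic. They are countable by Theorems 3.1 and 3.2, and therefore finite. ■

For polynomial data, the Bézout bound for isolated solutions extends to stable ones. The proof is a real counterpart of the counting in [13, Chapter 11]. Let $k(\bar u)$ denote the least order of stability of $\bar u$.

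**Proposition 3.1** *Let $p=q$, let $P$ be closed and semialgebraic, and let each $\Phi_i$ be a polynomial of degree at most $\delta_i$, where $\delta_i\ge1$. Then $\sum k(\bar u)\le\delta_1\cdots\delta_q$, the sum being taken over all Hölder stable solutions.*

**Proof.** Let $\bar u$ be Hölder stable. Choose the solutions $u(\tau d)$ in (1.3) semialgebraically for $\tau\in(0,1)$ and $d$ in a small open ball. By Lemma 2.1, on a smaller ball and for small $\tau$,
$$u(\tau d)=\bar u+\sum_{j\ge j_0}c_j(d)\tau^{j/m},\qquad j_0\ge1,\quad c_{j_0}\not\equiv0.$$
Thus $k(\bar u)\le\lceil m/j_0\rceil\le m/\gcd(m,j_0)$.

The components of the $c_j$ are analytic and semialgebraic, so they generate an algebraic extension of the field $\mathbb R(d)$ of rational functions. Embed it in a fixed algebraic closure $\mathbb K$ of $\mathbb R(d)$. The series becomes a root of $\Phi(u)=\tau d$ over the algebraically closed field of formal Puiseux series in $\tau$ with coefficients in $\mathbb K$. This root is nonsingular, because differentiating $\Phi(u(\tau d))=\tau d$ in $d$ shows that $\det\Phi'(u(\tau d))\ne0$.

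Multiplying $\tau^{1/m}$ by the $m$th roots of unity gives at least $m/\gcd(m,j_0)$ distinct nonsingular roots with constant term $\bar u$. Different solutions $\bar u$ give different roots. By the Bézout inequality [13], there are at most $\delta_1\cdots\delta_q$ nonsingular roots in total. ■

## 4 Complementarity problems

Let $Q\subset\mathbb R^q$ be a nonempty closed convex semialgebraic set with normal cone mapping $N_Q$, and let $F:\mathbb R^q\to\mathbb R^q$ be smooth. Consider the variational inequality
$$w\in F(z)+N_Q(z), \tag{4.1}$$
the unperturbed problem being the case $w=0$. For $Q=\mathbb R^q_+$ this is the nonlinear complementarity problem (NCP) of [1, Section 3]. Second-order cone and semidefinite complementarity problems are also included.

Problem (4.1) takes the form (1.2) with
$$u=(z,\nu),\qquad P=\operatorname{gph}N_Q,\qquad\Phi(u)=F(z)+\nu.$$
The set $P$ is closed and semialgebraic. It has dimension $q$, since $(z,\nu)\mapsto z+\nu$ is a semialgebraic homeomorphism of $P$ onto $\mathbb R^q$. The problem is therefore square. On solutions $\nu=w-F(z)$, so Hölder estimates for $z$ and for $u$ are equivalent, and we apply our terminology directly to $\bar z$.

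### 4.1 Stable and surviving solutions

**Proposition 4.1** *Let $Q$ be closed, convex and semialgebraic, and let $F$ be of class $C^\infty$. A solution $\bar z$ is stable of order $k$ if and only if $\operatorname{int}D_k(\bar z)\ne\emptyset$. The Hölder stable solutions form a countable set. For almost every $d$, so do the solutions surviving $d$, and each of them is the endpoint of a branch as in Theorem 3.2(c).*

*If $Q=\mathbb R^q_+$ and each $F_i$ is a polynomial of degree at most $\delta_i$, where $\delta_i\ge1$, then the Hölder stable solutions satisfy*
$$\sum k(\bar z)\le\prod_{i=1}^q(1+\delta_i). \tag{4.2}$$

**Proof.** Only (4.2) is not already contained in Theorems 2.1, 3.1 and 3.2. For the NCP, $P$ is the union of the orthants
$$P_I=\{(z,\nu)\mid z_i\ge0,\ \nu_i=0\ (i\in I);\ \ z_i=0,\ \nu_i\le0\ (i\notin I)\},\qquad I\subset\{1,\dots,q\}.$$
The cone $D_k$ for a finite union of closed sets is the union of the cones for the pieces containing the solution. By Theorem 2.1, each Hölder stable $\bar z$ therefore has least order $k(\bar z)$ on some $P_I$.

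On the span of $P_I$, eliminating $\nu$ leaves the equations $F_i(z)=w_i$, $i\in I$, in the unknowns $z_i$, $i\in I$. They have at most $\prod_{i\in I}\delta_i$ nonsingular roots. Apply the proof of Proposition 3.1 and sum over $I$. ■

The bound (4.2) is attained by $F_i(z)=\prod_{j=1}^{\delta_i}(j-z_i)$. The decomposition into orthants, combined with Proposition 2.2, also shows that the branchwise tests of [1, Section 3] miss nothing at their orders. A solution of a $C^2$ NCP is stable of order 1 or 2 exactly when (1.4) or (1.5), respectively, can be satisfied on some branch.

### 4.2 Optimality systems

More can be said when $F=\nabla\varphi$. This case includes the Karush–Kuhn–Tucker (KKT) system for minimizing $\varphi_0(x)$ over $x\in\mathbb R^l$ subject to $g(x)\in K$, where $K$ is a closed convex semialgebraic cone with polar $K^\circ$. Indeed, take
$$z=(x,\lambda),\qquad\varphi(z)=-\varphi_0(x)-\langle\lambda,g(x)\rangle,\qquad Q=\mathbb R^l\times K^\circ.$$
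Then $w$ is the canonical perturbation, up to signs.

For convex $\varphi$, monotonicity shows that a solution surviving $d$ maximizes $\langle d,\cdot\rangle$ over the solution set. The next theorem gives a first-order form of this rule without convexity of $\varphi$ or any constraint qualification. A complex algebraic analogue is the conic Lagrangian property established by Behrend [5].

**Theorem 4.1** *Let $Q$ be closed, convex and semialgebraic, and let $F=\nabla\varphi$ with $\varphi$ of class $C^\infty$. Then there is a countable family of $C^\infty$ manifolds in $\mathbb R^q$ such that every solution $\bar z$ lies on a member $M$ with*
$$D(\bar z)\subset T_M(\bar z)^\perp.$$
*Thus $\bar z$ can survive $d$ only if it is a stationary point of $\langle d,\cdot\rangle$ on $M$. In particular, for all but countably many solutions, the survived directions lie in a proper linear subspace.*

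**Proof.** For each solution, $\operatorname{span}D(\bar z)=\operatorname{span}D_k(\bar z)$ for some $k$. It therefore suffices to construct such a family for each fixed $k$, with $D_k$ in place of $D$.

Let $\mathcal G\subset\mathcal F_k$ be the affine subspace of mappings $f(z,\nu)=\nabla\phi(z)+\nu$, where the polynomial $\phi$ is normalized by $\phi(0)=0$. It contains every $f_u$. Refine the decomposition of $X_k$ so that it is compatible with the condition $f\in\mathcal G$, and consider a cell $W$ on which this condition holds.

Along any differentiable curve $(z(t),\nu(t))$ in $P$, defined on an open interval,
$$\langle\nu(t),z'(t)\rangle=0, \tag{4.3}$$
because $\langle\nu(t),z(\cdot)\rangle$ attains its maximum at $t$. For $\xi=((z,\nu),f,d)\in W$, let $\zeta(s,\xi)$ be the $z$-component of $\gamma(s,\xi)$, and put
$$\omega(s,\xi)=\phi(\zeta(s,\xi))-\phi(z).$$
By (4.3) and (2.1), $\partial\omega/\partial s=\langle f(\gamma),\partial\zeta/\partial s\rangle=O(s^{mk})$ for $s>0$. Since $\omega$ is analytic and $\omega(0,\cdot)=0$, it is divisible by $s^{mk+1}$. Hence $\partial\omega/\partial\xi=O(s^{mk+1})$.

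Now let $\xi=J(u,d)$, and let $\dot\xi=(\dot u,\dot f,\dot d)$ correspond to $(\dot u,\dot d)\in V(u,d)$. Write $\dot u=(\dot z,\dot\nu)$, $\dot f=\nabla\dot\phi$ and $\dot\zeta=(\partial\zeta/\partial\xi)\dot\xi$. Using (4.3) at $\gamma$ and at $u$, we obtain
$$\frac{\partial\omega}{\partial\xi}\,\dot\xi=\big(\dot\phi(\zeta)-\dot\phi(z)\big)+\langle f(\gamma),\dot\zeta\rangle-\langle f(u),\dot z\rangle.$$
The first term is $O(s^{m(k+1)})$ by (3.1). The second equals $s^{mk}(\langle d,\dot z\rangle+O(s))$, and the third is zero. Therefore $\langle d,\dot z\rangle=0$. All cells lying over $J_0(u)$ have the same projection $W'$, so Lemma 3.1 yields
$$\langle d,\dot z\rangle=0\qquad\forall\,d\in D_k(u),\ \ \forall\,(\dot z,\dot\nu)\in V_0(u). \tag{4.4}$$

Split $J_0^{-1}(W')$ into pieces on which $\dim V_0$ is constant. Near a point $u$ of a piece, take the manifold $\tilde M$ constructed in the proof of Theorem 3.1(b). It is defined by some of the equations of $J_0^{-1}(W')$. Hence $V_0(\tilde u)\subset T_{\tilde M}(\tilde u)$ at nearby points $\tilde u$ of the piece, and equality follows by comparing dimensions.

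Finally, differentiating the relation $f(u)=0$ on $W'$ and using (3.1) gives $\dot\nu=-F'(z)\dot z$ on $V_0(u)$. So, after $\tilde M$ is shrunk, the projection $(z,\nu)\mapsto z$ embeds it as a manifold $M\subset\mathbb R^q$. By (4.4), $M$ has the required property at all nearby points of the piece. Countably many such neighborhoods cover each piece. ■

Thus the conclusion obtained in [1, 16] under an error bound, that survived directions are confined to a proper subspace, holds at all but countably many KKT points with no error bound assumed.

**Example 4.1** The gradient structure is essential. Let $Q=\mathbb R^3$ and $F(z)=(z_1^2,z_2^2,z_1z_2)$. The solution set is the $z_3$-axis. At each of its points $D(\bar z)=\{d\mid d_1,d_2\ge0,\ d_1d_2=d_3^2\}$, and this cone spans $\mathbb R^3$.

## 5 Generalized Nash equilibrium problem

As in [1, Section 4], consider two players. Player $j$ minimizes $\varphi_j(x^1,x^2)$ over $x^j\in\mathbb R^{n_j}$, subject to the shared constraints $g(x^1,x^2)\le0$, where $g$ has $l$ components. Put $L_j=\varphi_j+\langle\mu^j,g\rangle$. With a slack variable $\sigma$, the canonically perturbed KKT-type system is
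$$\begin{gathered}\frac{\partial L_1}{\partial x^1}=a^1,\qquad\frac{\partial L_2}{\partial x^2}=a^2,\qquad g(x^1,x^2)+\sigma=b,\\ \mu^1\ge0,\quad\mu^2\ge0,\quad\sigma\ge0,\quad\langle\mu^1+\mu^2,\sigma\rangle=0.\end{gathered} \tag{5.1}$$
This is (1.2) with $u=(x^1,x^2,\mu^1,\mu^2,\sigma)$, $w=(a^1,a^2,b)$ and $q=n_1+n_2+l$. The second line defines $P$, and Theorem 2.1 characterizes the stable solutions.

Suppose that a solution with active constraint set $A$ satisfies strict complementarity and the full rank condition of [1, Section 4]. Then the nearby solutions form a manifold of dimension $|A|$, and all of them are stable of order 1. Degeneracy can make the solution set much larger. However, it cannot make its stable part exceed this dimension.

**Proposition 5.1** *Let $\varphi_1$, $\varphi_2$ and $g$ be of class $C^\infty$, and let $A\subset\{1,\dots,l\}$. Among the solutions of (5.1) with $w=0$ and active set $A$, the Hölder stable ones lie on countably many $C^\infty$ manifolds of dimension at most $|A|$. For almost every $d$, the same is true of those surviving $d$, and each of the latter is the endpoint of a branch as in Theorem 3.2(c).*

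**Proof.** Near such a solution, $\sigma_i>0$ for $i\notin A$. Hence $P$ coincides there with its closed semialgebraic subset $P_A$ defined by $\mu^1_i=\mu^2_i=0$, $i\notin A$. In $P_A$, the triple $(\mu^1_i,\mu^2_i,\sigma_i)$ ranges over a set of dimension 2 if $i\in A$, and of dimension 1 otherwise. Thus $\dim P_A=q+|A|$. Apply Theorem 3.1(b) with $j=q$ for every $k$, and Theorem 3.2, to $P_A$. ■
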